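\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title[Optimal loss for the observation of rectangular plates]{The optimal loss of derivatives for the observation of almost every rectangular plate at two instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}

\begin{document}
\begin{abstract}
A. Vest proved that the positions of a hinged $a\times b$ plate at almost any two instants determine the initial data with a loss of $4+\eps$ derivatives. We show that, for almost every ratio $b/a$, the infimum of the possible losses is exactly $1$. Explicit pairs of instants achieve every loss greater than $1$, and no pair achieves a loss smaller than $1$. Whether $1$ itself is achieved is left open. When $b^2/a^2$ is rational, we also construct three instants that achieve the loss $0.99$, although almost every triple requires a loss greater than $1$.
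\end{abstract}
\maketitle

\section{Introduction}
Consider a plate that occupies the rectangle $\Omega=(0,a)\times(0,b)$ and is hinged along its boundary $\Gamma$. Its deflection $y$ solves
\begin{equation}\label{plate}
\begin{cases}
y''+\Delta^2y=0&\text{in }\R\times\Omega,\\
y=\Delta y=0&\text{on }\R\times\Gamma,\\
y(0)=y_0,\quad y'(0)=y_1&\text{in }\Omega.
\end{cases}
\end{equation}

Recovering a vibration from its positions at a few instants leads to small denominators. For the string, this goes back at least to D. G. Bourgin and R. Duffin \cite{BD}. Later work includes that of A. Szij\'art\'o and J. Heged\H us \cite{SH} on the loaded string, and that of F. Gonzalez, T. Kakehi, J. Christensen and J. Wang \cite{GKCW} on snapshots of waves. A. Vest \cite{Vest} measured the effect of the small denominators by inequalities of the form\footnote{The Sobolev norms $\|\cdot\|_s$ are defined in section \ref{setting}.}
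\begin{equation}\label{obs}
\|y_0\|_s+\|y_1\|_{s-2}\le c\big(\|y(t_0)\|_r+\dots+\|y(t_k)\|_r\big).
\end{equation}

\begin{deff}
Let $r\ge s$. The number $\alpha:=r-s$ is the \emph{loss}. As in \cite{Vest}, a pair $(t_0,t_1)$ or a triple $(t_0,t_1,t_2)$ is \emph{strategic} if \eqref{obs} holds with a constant independent of the initial data.
\end{deff}

For the string, the smallest loss for a pair is $1$ \cite[Theorem 3.3]{Vest}. For the plate, Vest gives only sufficient conditions \cite[section 6.2]{Vest}. Almost all pairs are strategic if $\alpha>4$. The value $\alpha=4$ is reached under an algebraic condition of degree three, and $\alpha=2$ is reached if $b^2/a^2$ is an integer.

Two further bounds follow quickly from the literature. The Borel--Cantelli lemma, a standard tool for such problems (see e.g., B. I. Ptashnik \cite{Pt}, S. Kristensen \cite{Kr}), replaces $\alpha>4$ by $\alpha>2$. In the other direction, a theorem of A. Zaharescu \cite{Za} on the fractional parts of $k^2x$ excludes $\alpha<2/3$. A theorem of R. J. Cook \cite{Cook} comes closer to what is needed: it gives integers $|m|,|n|\le X$, not both zero, such that $m^2\theta_1+n^2\theta_2$ is within $O(X^{-1+\eps})$ of an integer. S. Baier and H. Rahaman \cite{BR} recently applied it to sums of two squares. However, it allows $m=0$ or $n=0$, and a hinged plate has no such modes.

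The threshold $2$ is what a count of the eigenvalues predicts. Our starting point is that this count is misleading when one of the numbers
\begin{equation}\label{theta}
\theta_1:=\frac{\pi(t_0-t_1)}{a^2},\qquad \theta_2:=\frac{\pi(t_0-t_1)}{b^2}
\end{equation}
is a nonzero rational. We call such a pair \emph{resonant}. One direction of the plate then disappears from the small denominators.

\bigskip
The paper is arranged as follows. Section \ref{setting} recalls the arithmetical form of \eqref{obs}.

In section \ref{lower}, we prove a lower bound that holds for every rectangle (see Theorem \ref{thmlower}):
\begin{quote}
\emph{If $\alpha<1$, a pair that is not resonant is never strategic.}
\end{quote}

In section \ref{generic}, we treat the resonant pairs and obtain the main result (see Theorem \ref{main}):
\begin{quote}
\emph{For almost every ratio $b/a$, all resonant pairs are strategic if $\alpha>1$, and no pair at all is strategic if $\alpha<1$.}
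\end{quote}
For these plates, the exponent $4$ of \cite{Vest} can thus be lowered to $1+\eps$, and only the case $\alpha=1$ remains undecided.

In section \ref{three}, we add a third observation. The count of the eigenvalues now predicts the threshold $1$. This prediction can also be beaten, by a different mechanism (see Theorem \ref{thmthree}):
\begin{quote}
\emph{Assume that $b^2/a^2$ is rational. Then almost no triple is strategic if $\alpha\le1$, but a dense set of triples is strategic for $\alpha=0.99$.}
\end{quote}

\section{Problem setting and notations}\label{setting}
The Dirichlet eigenfunctions and eigenvalues of $-\Delta$ in $\Omega$ are
\begin{equation*}
e_{m,n}(x)=\sin\frac{m\pi x_1}{a}\sin\frac{n\pi x_2}{b},\qquad
\lambda_{m,n}=\frac{\pi^2m^2}{a^2}+\frac{\pi^2n^2}{b^2},\qquad m,n\ge1.
\end{equation*}
Let $D^s$ be the completion of their span for the norm given by
\begin{equation*}
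\Big\|\sum c_{m,n}e_{m,n}\Big\|_s^2:=\sum\lambda_{m,n}^s|c_{m,n}|^2.
\end{equation*}
For $(y_0,y_1)\in D^r\times D^{r-2}$, separation of variables gives the unique solution of \eqref{plate} in $C(\R,D^r)\cap C^1(\R,D^{r-2})$. The inequality \eqref{obs} refers to these solutions.

For $k=1$, the next criterion is \cite[Proposition 6.5]{Vest}.\footnote{For a real number $x$, we set $\|x\|:=\operatorname{dist}(x,\Z)$. We write $f\ll g$ if $f\le Cg$ for some constant $C$, and $f\asymp g$ if $f\ll g\ll f$.}
\begin{prop}\label{criterion}
The inequality \eqref{obs} holds if and only if, for some $c>0$,
\begin{equation*}
\max_{1\le j\le k}\Big\|\frac{\lambda_{m,n}(t_0-t_j)}{\pi}\Big\|\ge\frac{c}{\max(m,n)^{\alpha}},\qquad m,n\ge1.
\end{equation*}
In particular, a pair is strategic if and only if, for some $c>0$,
\begin{equation}\label{dioph}
\|m^2\theta_1+n^2\theta_2\|\ge\frac{c}{\max(m,n)^{\alpha}},\qquad m,n\ge1.
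\end{equation}
\end{prop}
\begin{proof}
By orthogonality, \eqref{obs} holds if and only if it holds for each mode with a uniform constant. The coefficient of a mode with eigenvalue $\lambda$ is
\begin{equation*}
f(t)=P\cos\lambda(t-t_0)+Q\sin\lambda(t-t_0),
\end{equation*}
where $|P|^2+|Q|^2=|f(0)|^2+\lambda^{-2}|f'(0)|^2$. Set $\sigma:=\max_j|\sin\lambda(t_j-t_0)|$. We have $|P|=|f(t_0)|$ and $\sigma|Q|\le\sum_{j=0}^k|f(t_j)|$. For $(P,Q)=(0,1)$, this sum is at most $k\sigma$. Its minimum over $|P|^2+|Q|^2=1$ is therefore comparable to $\sigma$, and \eqref{obs} is equivalent to $\sigma\gg\lambda^{-\alpha/2}$. Finally, $|\sin\pi x|\asymp\|x\|$ and $\lambda_{m,n}\asymp\max(m,n)^2$.
\end{proof}

\section{A lower bound for non-resonant pairs}\label{lower}
In this section, the sides $a$ and $b$ are arbitrary. By \eqref{dioph}, a pair with $t_0=t_1$ is never strategic. The other non-resonant pairs are covered by the following result.
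\begin{thm}\label{thmlower}
If $\theta_1$ and $\theta_2$ are both irrational and $0\le\alpha<1$, then
\begin{equation*}
\inf_{m,n\ge1}\ \max(m,n)^{\alpha}\,\|m^2\theta_1+n^2\theta_2\|=0.
\end{equation*}
Hence the pair $(t_0,t_1)$ is not strategic.
\end{thm}

The proof compares the continued fractions of $\theta_1$ and $\theta_2$. If two of their denominators are not too far apart, we use Weyl sums, as H. Heilbronn \cite{He} and Cook \cite{Cook} do. Otherwise, the denominators themselves give a badly observed mode.

For an irrational $\theta$, let $\mathcal Q(\theta)$ be the set of denominators of its convergents. This set is infinite, and $\|q\theta\|\le1/q^+$ if $q<q^+$ are two consecutive elements. For a positive integer $X$, we set
\begin{equation*}
S(x):=\sum_{m=1}^Xe^{2\pi im^2x}.
\end{equation*}
We need a classical estimate.
\begin{lem}\label{weyl}
Let $\eps>0$, $1\le L\le X$ and $q\in\mathcal Q(\theta)$ with $X\le q\le X^2$. Then
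\begin{equation*}
\sum_{1\le l\le L}|S(l\theta)|^2\ll X^{\eps}(LX+q),
\end{equation*}
with a constant that depends only on $\eps$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{weyl}]
Expanding the square and summing geometric progressions, we get
\begin{equation*}
|S(l\theta)|^2\le X+2\sum_{h=1}^X\min\big(X,\|2hl\theta\|^{-1}\big).
\end{equation*}
An integer $j\le2LX$ can be written as $2hl$ in $O(X^{\eps/2})$ ways. Moreover, $|\theta-p/q|\le q^{-2}$ for some $p$ prime to $q$. Under this hypothesis, \cite[Lemma 2.2]{Vau} gives, for $U,V\ge1$,
\begin{equation*}
\sum_{1\le j\le U}\min\big(V,\|j\theta\|^{-1}\big)\ll\Big(\frac{UV}{q}+U+q\Big)\log(2Uq).
\end{equation*}
We take $U=2LX$ and $V=X$, and we use $X\le q\le X^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlower}]
Suppose that \eqref{dioph} holds for some $c>0$.

1. \emph{The Weyl sums are large.} Fix a smooth even function $\phi\ge0$, supported in $(-1,1)$ and of integral $1$. Set $\delta:=cX^{-\alpha}$ and $L:=X^{(1+\alpha)/2}$. The function
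\begin{equation*}
\frac1\delta\sum_{j\in\Z}\phi\Big(\frac{x+j}{\delta}\Big)=\sum_{l\in\Z}\widehat\phi(\delta l)e^{2\pi ilx}
\end{equation*}
vanishes at $x=m^2\theta_1+n^2\theta_2$ for $1\le m,n\le X$. Summing over $m$ and $n$,
\begin{equation*}
0=X^2+\sum_{l\ne0}\widehat\phi(\delta l)S(l\theta_1)S(l\theta_2).
\end{equation*}
Since $\widehat\phi$ decays rapidly and $\delta L=cX^{(1-\alpha)/2}$, the terms with $|l|>L$ contribute $o(X^2)$. As $|\widehat\phi|\le1$, the Cauchy--Schwarz inequality gives, for all large $X$,
\begin{equation}\label{large}
X^4\ll\Big(\sum_{1\le l\le L}|S(l\theta_1)|^2\Big)\Big(\sum_{1\le l\le L}|S(l\theta_2)|^2\Big).
\end{equation}

2. \emph{The two sets of denominators are far apart.} Let $q$ belong to one of the sets $\mathcal Q(\theta_1)$, $\mathcal Q(\theta_2)$, and let $q'$ belong to the other. Assume that $q$ is large and $q\le q'\le q^2$. With $X=q$, Lemma \ref{weyl} and \eqref{large} yield
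\begin{equation*}
X^4\ll X^{2\eps}\cdot LX\cdot X^2=X^{4+2\eps-(1-\alpha)/2}.
\end{equation*}
For $\eps<(1-\alpha)/4$, this bounds $q$. Hence there is $X_0\ge2$ such that, for $q$ in either set and $q'$ in the other,
\begin{equation}\label{apart}
X_0\le q\le q'\quad\Longrightarrow\quad q'>q^2.
\end{equation}
In particular, the two sets have no common element in $[X_0,\infty)$.

3. \emph{A badly observed mode.} Both sets are infinite. So there are arbitrarily large consecutive elements $m<m^+$ of $\mathcal Q(\theta_1)$ such that the interval $(m,m^+)$ meets $\mathcal Q(\theta_2)$. Let $n$ be the largest element of $\mathcal Q(\theta_2)$ in this interval, and let $n^+$ be its successor in $\mathcal Q(\theta_2)$. Then $m<n<m^+<n^+$, and three applications of \eqref{apart} give
\begin{equation*}
m<n^{1/2},\qquad m^+>n^2,\qquad n^+>n^4.
\end{equation*}
Consequently,
\begin{equation*}
\|m^2\theta_1+n^2\theta_2\|\le m\|m\theta_1\|+n\|n\theta_2\|\le\frac{m}{m^+}+\frac{n}{n^+}\le\frac{2}{n^{3/2}}.
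\end{equation*}
Since $n=\max(m,n)$ is arbitrarily large, this contradicts \eqref{dioph}.
\end{proof}

\section{Observability of almost every plate}\label{generic}
We set $\beta:=b^2/a^2$, so that $\theta_1=\beta\theta_2$, and
\begin{equation*}
F_\alpha:=\Big\{x\in\R:\ \inf_{k\ge1}k^\alpha\|k^2x\|>0\Big\}.
\end{equation*}
This is the set that governs the hinged beam \cite[Proposition 6.2]{Vest}. At a resonant pair, it also governs the plate.

\begin{prop}\label{resonant}
If $\theta_2$ is rational, the pair $(t_0,t_1)$ is strategic if and only if $\theta_1\in F_\alpha$. The same holds with $\theta_1$ and $\theta_2$ exchanged.
\end{prop}
\begin{proof}
Let $v\ge1$ be the denominator of $\theta_2$. Taking $n=v$ in \eqref{dioph} shows that $\theta_1\in F_\alpha$. Conversely, if $\theta_1\in F_\alpha$, then for all $m,n\ge1$,
\begin{equation*}
v^2\|m^2\theta_1+n^2\theta_2\|\ge\|v^2m^2\theta_1+v^2n^2\theta_2\|=\|(vm)^2\theta_1\|\gg m^{-\alpha}.\qedhere
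\end{equation*}
\end{proof}

\begin{thm}\label{main}
There is a set $\mathcal B\subset(0,\infty)$ of full Lebesgue measure such that the following assertions hold whenever $b^2/a^2\in\mathcal B$.
\begin{itemize}
\item[(a)] If $r-s<1$, no pair is strategic.
\item[(b)] If $r-s>1$, every resonant pair is strategic. In particular, the strategic pairs are dense in $\R^2$, and for every $\eps>0$,
\begin{equation*}
\|y_0\|_s+\|y_1\|_{s-2}\le c_\eps\big(\|y(0)\|_{s+1+\eps}+\|y(b^2/\pi)\|_{s+1+\eps}\big).
\end{equation*}
\item[(c)] The set of strategic pairs has measure zero if $r-s\le2$, and full measure if $r-s>2$.
\end{itemize}
\end{thm}

Assertion (c) is a standard metric statement, included for comparison with (b). We use two known facts, and recall why they hold.
\begin{lem}\label{metric}${}$
\begin{itemize}
\item[(a)] The set $F_\alpha$ has full measure if $\alpha>1$, and $F_1$ has measure zero.
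\item[(b)] For $\alpha=2$, the points $(\theta_1,\theta_2)$ that satisfy \eqref{dioph} for some $c>0$ form a null set in $\R^2$.
\end{itemize}
\end{lem}
\begin{proof}[Proof of Lemma \ref{metric}]
(a) The first claim follows from the Borel--Cantelli lemma. For the second, we use a theorem of R. J. Duffin and A. C. Schaeffer \cite{DS}. Let $\varphi$ be Euler's function. If $\psi\ge0$, $\sum\psi(q)=\infty$ and
\begin{equation*}
\sum_{q\le Q}\psi(q)\frac{\varphi(q)}{q}\gg\sum_{q\le Q}\psi(q),
\end{equation*}
then $\|qx\|<\psi(q)$ has infinitely many solutions for almost every $x$. Since $\varphi(k^2)/k^2=\varphi(k)/k$ has a positive mean value, this applies to $\psi(k^2)=c/k$, with $\psi=0$ outside the squares. We then let $c$ tend to $0$ along a sequence.

(b) Distinct pairs of coprime positive integers $(m,n)$ give linearly independent vectors $(m^2,n^2)$. The corresponding variables $m^2\theta_1+n^2\theta_2$ modulo $1$ are therefore uniformly distributed and pairwise independent on $\R^2/\Z^2$. The series $\sum\max(m,n)^{-2}$ over these pairs diverges. By the Borel--Cantelli lemma for pairwise independent events, \eqref{dioph} fails almost everywhere for each $c>0$.
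\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The sets $F_\alpha$ increase with $\alpha$. By Lemma \ref{metric}(a), the set
\begin{equation*}
G:=\Big(\bigcap_{\alpha>1}F_\alpha\Big)\setminus F_1
\end{equation*}
has full measure. Hence, for almost every $\beta>0$,
\begin{equation}\label{goodbeta}
\rho\beta\in G\quad\text{and}\quad\rho/\beta\in G\qquad\text{for all }\rho\in\Q\setminus\{0\}.
\end{equation}
Fix such a $\beta$. For a resonant pair, one of $\theta_1,\theta_2$ is rational, and the other belongs to $G$ by \eqref{goodbeta}. By Proposition \ref{resonant}, the pair is strategic if and only if $\alpha>1$. This proves (b). The non-resonant pairs were excluded for $\alpha<1$ in section \ref{lower}, so (a) follows as well.

The map $(\beta,\theta_2)\mapsto(\beta\theta_2,\theta_2)$ is a diffeomorphism on $\{\theta_2\ne0\}$. Lemma \ref{metric}(b) and Fubini's theorem thus give the first half of (c) for almost every $\beta$. We let $\mathcal B$ be the set of those $\beta$ that also satisfy \eqref{goodbeta}.

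The second half of (c) holds for every $\beta$. In a unit interval, the numbers $\theta_2$ with $\|(\beta m^2+n^2)\theta_2\|<\max(m,n)^{-\alpha}$ form a set of measure $O(\max(m,n)^{-\alpha})$. This is summable if $\alpha>2$. For almost every $\theta_2$, the inequality therefore has finitely many solutions and its left side never vanishes, which gives \eqref{dioph}.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item For $\beta\in\mathcal B$ and $r-s=1$, the proof shows that no resonant pair is strategic. We do not know whether a non-resonant pair can be.
\item Extending (a) to \emph{all} rectangles is equivalent to a classical problem. Let $\alpha<1$. By Theorem \ref{thmlower} and Proposition \ref{resonant}, some rectangle has a strategic pair if and only if $F_\alpha\ne\emptyset$ (for the converse, take $\beta\in F_\alpha$ and $\theta_2=1$). Zaharescu \cite{Za} proved that $F_\alpha=\emptyset$ for $\alpha<2/3$. To our knowledge, the range $2/3\le\alpha<1$ is open; see \cite[section 1.5]{Mo}.
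\end{itemize}
\end{rks}

\section{With three observations}\label{three}
In this section, $b^2/a^2=d_1/d_2$ with coprime positive integers $d_1,d_2$. This includes the square. We set
\begin{equation*}
\mathcal N:=\{d_1m^2+d_2n^2:\ m,n\ge1\},\qquad
\xi:=\frac{\pi}{d_2b^2}(t_0-t_1,\ t_0-t_2)\in\R^2.
\end{equation*}
By Proposition \ref{criterion}, the triple $(t_0,t_1,t_2)$ is strategic if and only if, for some $c>0$,\footnote{In $\R^2$, $|\cdot|$ is the euclidean norm and $\wedge$ is the determinant of two vectors.}
\begin{equation}\label{simul}
|N\xi-p|\ge cN^{-\alpha/2},\qquad N\in\mathcal N,\ p\in\Z^2.
\end{equation}
The cubic numbers used in \cite[section 4]{Vest} satisfy this with $\alpha=1$. If $N$ ran over all positive integers, Dirichlet's theorem would forbid any smaller loss. The counting function of $\mathcal N$ has order $x/\sqrt{\log x}$ (P. Bernays \cite{Be}), so one might expect the same threshold here. This is true for typical triples, but not for all.

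\begin{thm}\label{thmthree}
Assume that $b^2/a^2$ is rational.
\begin{itemize}
\item[(a)] The set of strategic triples has measure zero if $r-s\le1$, and full measure if $r-s>1$.
\item[(b)] If $r-s\ge0.99$, the set of strategic triples is dense in $\R^3$.
\end{itemize}
\end{thm}

Let $\mathcal P$ be the set of primes $q\equiv-1\pmod{4d_1d_2}$. The number of its elements in $[Q,2Q]$ tends to infinity with $Q$. By quadratic reciprocity, $-d_1d_2$ is not a square modulo $q\in\mathcal P$. Thus $q$ divides $d_1m^2+d_2n^2$ only if it divides both $m$ and $n$, and
\begin{equation}\label{inert}
N\in\mathcal N,\quad q\in\mathcal P,\quad q\mid N\quad\Longrightarrow\quad q^2\mid N.
\end{equation}

We construct a point $\xi$ whose good rational approximations lie on a chain of rational lines, as in A. Khintchine's construction of singular vectors \cite{Kh}. The additional idea is to attach a prime $q_i\in\mathcal P$ to the $i$-th line, in such a way that it divides the denominators of these approximations exactly once. By \eqref{inert}, the denominators are then outside $\mathcal N$.

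For $z=(N,p)$ and $z'=(N',p')$ in $\R\times\R^2$, we set $[z,z']:=Np'-N'p$. Expanding the determinant gives
\begin{equation}\label{identity}
[z,z']\wedge[z,z'']=N\det(z,z',z'').
\end{equation}
We fix $\gamma:=0.495$ and a large number $T_{-1}$, and we define $T_{i+1}:=T_i^{1.15}$.

\begin{lem}\label{chain}
If $T_{-1}$ is large enough, there exist vectors $z_i=(N_i,p_i)\in\Z\times\Z^2$ and primes $q_i\in\mathcal P$ with the following properties for all $i\ge0$. Here $w_i:=[z_i,z_{i+1}]$, and $u,v$ denote integers.
\begin{itemize}
\item[(i)] $T_{i-1}^{2.025}\le N_i\le2T_{i-1}^{2.025}$, \ $T_i\le|w_i|\le2T_i$ \ and \ $\frac14T_{i-1}^{0.15}\le q_i\le\frac12T_{i-1}^{0.15}$.
\item[(ii)] $(z_i,z_{i+1},z_{i+2})$ is a basis of $\Z^3$.
\item[(iii)] $q_i$ divides $N_i$ and $N_{i+1}$, and $q_i^2$ divides neither.
\item[(iv)] If $|u|\le T_i^{0.03}$ and $1\le v\le T_i^{0.05}$, then $q_i^2\nmid uN_i+vN_{i+1}$.
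\item[(v)] If $u\ne0$ and $N:=uN_i+vN_{i+1}$ is a multiple of $q_i^2$ in $[T_i^{2.074},T_i^{2.227}]$, then
\begin{equation*}
\Big|uw_i+\frac{N}{N_{i+2}}w_{i+1}\Big|>2N_{i+1}N^{-\gamma}.
\end{equation*}
\end{itemize}
\end{lem}

In terms of $T=T_i$, property (i) gives
\begin{equation}\label{sizes}
\begin{gathered}
q_i\asymp T^{3/23},\qquad q_{i+1}\asymp T^{0.15},\qquad |w_i|\asymp T,\qquad |w_{i+1}|\asymp T^{1.15},\\
N_i\ll T^{1.77},\qquad N_{i+1}\asymp T^{2.025},\qquad N_{i+2}\asymp T^{2.32875}.
\end{gathered}
\end{equation}
The implied constants are absolute, here and in the next proof.

\begin{proof}[Proof of Lemma \ref{chain}]
We argue by induction. At the beginning of step $i$, we have $z_{-1},\dots,z_i$, the primes $q_0,\dots,q_i$ and an auxiliary integer vector $z_i'=(N_i',p_i')$ such that:
\begin{itemize}
\item $(z_{i-1},z_i,z_i')$ is a basis of $\Z^3$;
\item $q_i$ divides $N_i$ and $N_i'$, and $q_i^2\nmid N_i$;
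\item (i) holds at rank $i$ with $w_i=[z_i,z_i']$.
\end{itemize}
We will take $z_{i+1}=Az_i+z_i'$ for an integer $A$. Then $[z_i,z_{i+1}]=[z_i,z_i']$ and $q_i\mid N_{i+1}$, whatever the value of $A$.

To start, we pick $q_0\in\mathcal P$ as in (i) and set
\begin{equation*}
z_{-1}:=(1,0,0),\qquad z_0':=(q_0,0,1),\qquad z_0:=Mz_0'+(0,1,K).
\end{equation*}
These vectors form a basis of $\Z^3$, with $N_0=Mq_0$ and $w_0=-q_0(1,K)$. We choose the integers $M$ and $K$ so that (i) holds and $q_0\nmid M$. Step $i$ has four parts.

1. \emph{The candidates.} Only a bounded number of primes in $[\frac14T_i^{0.15},\frac12T_i^{0.15}]$ divide $N_i$. We choose $q_{i+1}\in\mathcal P$ in this interval with $q_{i+1}\nmid N_i$. We call $A$ a candidate if $N_{i+1}=AN_i+N_i'$ is a multiple of $q_{i+1}$ in $[T_i^{2.025},2T_i^{2.025}]$. The candidates form an arithmetic progression of difference $q_{i+1}$, and their number $J$ satisfies
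\begin{equation}\label{J}
J\asymp\frac{T_i^{2.025}}{q_{i+1}N_i}\asymp T_{i-1}^{0.13125}.
\end{equation}
In particular, $T_i^{0.11}<J<q_i<q_{i+1}$.

2. \emph{The divisibility conditions.} As $A$ runs over the candidates, $N_{i+1}/q_{i+1}$ runs over a progression of difference $N_i$. This difference is prime to $q_{i+1}$, so at most one candidate gives $q_{i+1}^2\mid N_{i+1}$. We discard it.

Similarly, for $(u,v)$ as in (iv), the integer $(uN_i+vN_{i+1})/q_i$ runs over a progression of difference $vq_{i+1}N_i/q_i$. This difference is prime to $q_i$, because $1\le v<q_i$. Hence each $(u,v)$ rules out at most one candidate. After discarding $O(T_i^{0.08})$ candidates, we have (iv) at rank $i$. The case $(u,v)=(0,1)$ completes (iii).

3. \emph{Property \emph{(v)} at rank $j:=i-1$.} This part is omitted if $i=0$. We write $T=T_j$. The quantities $N_j$, $N_{j+1}$, $w_j$ and $w_{j+1}$ are already fixed, and only $N_{j+2}$ depends on $A$.

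Suppose that $(u,v)$ violates (v) for some candidate. Then
\begin{equation}\label{violation}
\Big|1-\frac{N|w_{j+1}|}{|u|\,|w_j|\,N_{j+2}}\Big|\le\rho:=\frac{2N_{j+1}N^{-\gamma}}{|u|\,|w_j|}.
\end{equation}
Since $N\ge T^{2.074}$ and $2.074\gamma>1.026$, we have $\rho\le1/2$. From \eqref{violation}, \eqref{sizes} and $N\le T^{2.227}$, we deduce successively that
\begin{equation*}
N\asymp|u|T^{2.17875},\qquad |u|\le T^{0.049},\qquad \rho\ll|u|^{-1.495}T^{-0.053}.
\end{equation*}
For fixed $(u,v)$, \eqref{violation} confines $N_{j+2}$ to an interval of length $O(\rho T^{2.32875})$. So this pair rules out $O(1+\rho J)$ candidates.

For fixed $u$, property (iii) at rank $j$ shows that the condition $q_j^2\mid N$ determines $v$ modulo $q_j$. The number of possible $v$ is therefore
\begin{equation*}
\ll1+\frac{|u|T^{2.17875}}{q_jN_{j+1}}\ll|u|T^{0.024}.
\end{equation*}
Altogether, the number of candidates ruled out by (v) is
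\begin{equation*}
\ll\sum_{1\le u\le T^{0.049}}uT^{0.024}\big(1+Ju^{-1.495}T^{-0.053}\big)\ll T^{0.122}+JT^{-0.004}.
\end{equation*}
By \eqref{J}, parts 2 and 3 together discard $O(JT_{i-1}^{-0.004})$ candidates. If $T_{-1}$ is large enough, a candidate remains, and we use it to define $z_{i+1}$.

4. \emph{The next auxiliary vector.} We set $z_{i+1}':=Bz_i+z_{i-1}$ with $B\in\Z$. Then $(z_i,z_{i+1},z_{i+1}')$ is a basis of $\Z^3$, which will give (ii) at rank $i$. As $q_{i+1}\nmid N_i$, the condition $q_{i+1}\mid N_{i+1}'$ holds for all $B$ in one residue class modulo $q_{i+1}$. For these $B$, the vectors
\begin{equation*}
[z_{i+1},z_{i+1}']=-Bw_i+[z_{i+1},z_{i-1}]
\end{equation*}
are equally spaced along a line, with step $q_{i+1}|w_i|\le T_{i+1}$. By \eqref{identity}, the distance from this line to the origin is $N_{i+1}/|w_i|\le2T_i^{1.025}<T_{i+1}$. Hence one of these vectors has its norm in $[T_{i+1},2T_{i+1}]$. This choice of $B$ completes step $i$.
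\end{proof}

\begin{proof}[Proof of Theorem \ref{thmthree}]
(a) If $\alpha>1$, then $\sum N^{-\alpha}<\infty$, and the Borel--Cantelli lemma gives \eqref{simul} for almost every $\xi$. For $\alpha\le1$, we use a theorem of P. X. Gallagher \cite{Ga}: if $0\le\psi\le1/2$ and $\sum\psi(N)^2=\infty$, then $\max_j\|N\xi_j\|<\psi(N)$ has infinitely many solutions for almost every $\xi\in\R^2$. By Bernays' estimate, $\sum_{N\in\mathcal N}1/N=\infty$. So the theorem applies, for every small $c>0$, to $\psi(N)=cN^{-1/2}$ on $\mathcal N$ and $\psi=0$ elsewhere.

(b) It suffices to treat $\alpha=0.99=2\gamma$. We take the sequences of Lemma \ref{chain}. Since
\begin{equation}\label{difference}
\frac{p_{i+1}}{N_{i+1}}-\frac{p_i}{N_i}=\frac{w_i}{N_iN_{i+1}},
\end{equation}
property (i) shows that $p_i/N_i$ converges to a point $\xi$, and that
\begin{equation}\label{tail}
\Big|\xi-\frac{p_{i+2}}{N_{i+2}}\Big|\ll\frac{|w_{i+2}|}{N_{i+2}N_{i+3}}\ll T_i^{-3.68}.
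\end{equation}
We claim that $|N\xi-p|>N^{-\gamma}$ for all large $N\in\mathcal N$ and all $p\in\Z^2$.

Suppose that $z=(N,p)$ is a counterexample with $N$ large. Choose $i$ such that $N_{i+1}/2<N\le N_{i+2}/2$, and set
\begin{equation*}
T:=T_i,\qquad \eta:=N\frac{p_{i+2}}{N_{i+2}}-p.
\end{equation*}
We have $N^{1+\gamma}\le T^{3.49}$, so \eqref{tail} gives $|\eta|\le2N^{-\gamma}$.

We first show that $z$ is an integer combination of $z_i$ and $z_{i+1}$. Since $z=(N/N_{i+2})z_{i+2}-(0,\eta)$, property (ii) and \eqref{identity} yield
\begin{equation*}
\det(z_i,z_{i+1},z)=\pm\frac{N}{N_{i+2}}-w_i\wedge\eta.
\end{equation*}
The first term has modulus at most $1/2$. The second has modulus at most $4TN^{-\gamma}\ll T^{-0.002}$. The determinant is an integer, so it vanishes. By (ii), there are integers $u,v$ with
\begin{equation*}
z=uz_i+vz_{i+1}.
\end{equation*}
In particular $q_i\mid N$ by (iii), and so $q_i^2\mid N$ by \eqref{inert}.

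The vanishing of the determinant also gives $N^{1.495}\le4TN_{i+2}\ll T^{3.32875}$, whence
\begin{equation}\label{upper}
N\le T^{2.227}.
\end{equation}
Moreover, $Np_{i+1}/N_{i+1}-p=uw_i/N_{i+1}$. Together with \eqref{difference}, this gives
\begin{equation}\label{close}
\Big|uw_i+\frac{N}{N_{i+2}}w_{i+1}\Big|=N_{i+1}|\eta|\le2N_{i+1}N^{-\gamma}.
\end{equation}
There are three cases.

1. \emph{If $u=0$.} Then $N=vN_{i+1}$. By (iii), each of the primes $q_i$ and $q_{i+1}$ divides $N_{i+1}$ exactly once. By \eqref{inert}, both divide $v$. Hence $N\ge q_iq_{i+1}N_{i+1}\gg T^{2.3}$, which contradicts \eqref{upper}.

2. \emph{If $u\ne0$ and $N\ge T^{2.074}$.} Then \eqref{upper} and \eqref{close} contradict (v).

3. \emph{If $u\ne0$ and $N<T^{2.074}$.} From \eqref{close}, \eqref{sizes} and $N>N_{i+1}/2$, we get
\begin{equation*}
|u|T\ll N_{i+1}^{1-\gamma}+\frac{N|w_{i+1}|}{N_{i+2}}\ll T^{1.023}+T^{0.9}.
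\end{equation*}
Thus $|u|\le T^{0.03}$, and $|u|N_i<N_{i+1}/4$. The integer $v=(N-uN_i)/N_{i+1}$ therefore lies in $[1,T^{0.05}]$. This contradicts (iv).

The claim is proved. The set $\mathcal N$ is stable under multiplication by squares, so the claim also shows that $N\xi\notin\Z^2$ for every $N\in\mathcal N$. Hence $\xi$ satisfies \eqref{simul} for some $c>0$.

Finally, let $\zeta\in\Q^2$ have common denominator $h$. For $N\in\mathcal N$,
\begin{equation*}
h^2\operatorname{dist}\big(N(\xi+\zeta),\Z^2\big)\ge\operatorname{dist}(h^2N\xi,\Z^2)\ge c(h^2N)^{-\gamma}.
\end{equation*}
So every point of $\xi+\Q^2$ satisfies \eqref{simul}, with its own constant. As $t_0$ is arbitrary, the strategic triples are dense.
\end{proof}

\begin{rk}
The value $0.99$ is not claimed to be optimal. It shows that Dirichlet's exponent $1/2$ for two numbers fails by a power when the denominators are restricted to sums of two squares. We do not determine the optimal loss for the square plate, either at two or at three instants.
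\end{rk}

\end{document}
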